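\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\sd}{\operatorname{sd}}
\newcommand{\indep}{\mathrel{\perp\mkern-10mu\perp}}

\title{A Two-by-Two Proof of the No-Free-Lunch Theorem for Combining Experimental and Observational Studies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A trial may fail to generalize, and an observational study may be confounded. The no-free-lunch theorem of Parikh, Morucci, Orlandi, Roy, Rudin and Volfovsky says that no estimator is valid whenever at least one of these two defects is absent. We prove it with a single two-by-two table, one entry of which has no influence on the data. One value of that entry makes the trial generalize, another removes the confounding, and the two values give different treatment effects. The proof uses no lemma and no outside result, and it yields an error bound for every sample size. We also give short, self-contained proofs of the two accompanying limit theorems for double machine learning estimators.
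\end{abstract}

\noindent\textbf{Keywords:} Data Fusion, Double Resilience, Identification, Unmeasured Confounding, Cross-Fitting

\section{Introduction}

A randomized trial and an observational study of the same treatment offer two routes to a population effect. The first requires that the trial's findings extend to the people outside it (\emph{external validity}). The second requires that the recorded covariates account for all confounding in the observational study (\emph{conditional ignorability}). Either assumption suffices. One might therefore hope for an estimator that works when at least one of them is true, without being told which. \citet{parikh} call such an estimator \emph{doubly resilient}, and their main result is that none exists.

In this paper, we prove that theorem by writing down two populations that generate the same data and have different effects. The original argument passes through two lemmas about a selection-bias function: that this function is not identified, and that a doubly resilient estimator would identify it. Our proof needs neither the function nor the lemmas. It consists of checking the rows of a two-by-two table. It also supplies a step that the original argument leaves unproved, namely that some distribution of the data is compatible with both explanations of a disagreement between the studies.

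\citet{parikh} also prove limit theorems for a falsification statistic and a treatment effect estimator, by verifying the hypotheses of a general theorem of \citet{dml} for each. We derive both from one second-moment inequality, without G\^ateaux derivatives and without that general theorem. This part condenses known techniques, and we claim no new idea in it.

Section~\ref{sec:lit} reviews earlier work and Section~\ref{sec:prelim} fixes the setting. Section~\ref{sec:imp} states the main theorem, and Sections~\ref{sec:test} and~\ref{sec:est} state the limit theorems. Section~\ref{sec:conc} concludes. The proofs are in Appendix~\ref{app}, beginning with that of the main theorem.

\section{Literature Review}\label{sec:lit}

Three lines of work bear on this paper: (i) comparisons of trials with observational studies, (ii) proofs of non-identification, and (iii) the analysis of cross-fitted estimators.

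\textbf{Comparing Experimental and Observational Studies.} Apart from \citet{parikh}, the closest work is that of \citet{dahabreh}. They observed earlier that the data cannot attribute a discrepancy between the studies to confounding rather than to selective trial participation, and they explain the point with a table of logical implications. \citet{lanners} bound treatment effects when both assumptions may fail. \citet{fawkes} prove a different impossibility result: even under external validity, a trial cannot validate observational estimates of conditional effects without further restrictions such as smoothness.

\textbf{Non-Identification.} Exhibiting two models with one observed law is the standard way to refute identification \citep{pearl}. \citet{ghassami} uses it for an analogous question, in which a variable may be either a confounder or a mediator. The idea of varying the treated outcomes of untreated units comes from the bounds of \citet{manski}, and \citet{tian} describe how experimental data constrain those outcomes. Our table is a small instance of these ideas. We know of no earlier proof of the double resilience theorem in this form.

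\textbf{Cross-Fitting.} The scores below are augmented inverse probability weighted scores \citep{robins}. Conditioning on the training folds and bounding the bias by a product of errors are standard steps; see \citet{dml}, \citet{cns} and \citet{kennedy}. The use of the reverse triangle inequality to handle the estimated variance appears in \citet{shi}.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}

Each unit has covariates $X$ in a compact set $\mathcal X\subset\R^d$, a binary treatment $T$, and a study indicator $S$, equal to $1$ in the trial and $0$ in the observational study. It has potential outcomes $Y(0),Y(1)$ in $\mathcal Y\subseteq\R$ and a real latent variable $U$. We observe $\Omega=(Y,T,S,X)$, where $Y=Y(T)$. For $t,s\in\{0,1\}$, write
\begin{align*}
\mu_{ts}(x)&=\E[Y\mid X=x,T=t,S=s], & p(x)&=\Pr(S=1\mid X=x),\\
e_{ts}(x)&=\Pr(T=t\mid X=x,S=s), & \nu(x,t)&=\E[Y(t)\mid X=x].
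\end{align*}
The conditional average treatment effect is $\tau(x)=\nu(x,1)-\nu(x,0)$. We put $\nu(t)=\E[Y(t)]$ and $\tau=\nu(1)-\nu(0)$.

\subsection{Assumptions}

We keep the labels of \citet{parikh}.

\medskip
\noindent\textbf{A1 (Data Distribution)} The sample consists of $n$ independent copies of $\Omega$, whose density lies strictly between $0$ and $1$ throughout $\mathcal Y\times\{0,1\}^2\times\mathcal X$.

\noindent\textbf{A2 (Internal Validity)} $(Y(0),Y(1))\indep T\mid X,S=1$.

\noindent\textbf{A3 (External Validity)} $(Y(0),Y(1))\indep S\mid X$.

\noindent\textbf{A4 (Conditional Ignorability)} $(Y(0),Y(1))\indep T\mid X,S=0$.

\noindent\textbf{A5 (Sampling Ignorability)} $Y\indep S\mid X,T,U$.
\medskip

The last assumption concerns only the limit theorems. Split the sample, independently of the data, into a fixed number of folds. For each fold, fit $\hat\mu_{ts},\hat e_{ts},\hat p$ on the other folds. Let $\|\cdot\|$ be the $L^2$ norm under the law of $X$.

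\medskip
\noindent\textbf{A6 (Regularity and Nuisance Estimation)}
\begin{enumerate}
\item[(a)] For constants $q>2$, $C<\infty$ and $\epsilon>0$, we have $\E|Y|^q\le C$ and $\E[(Y-\mu_{TS}(X))^2\mid X]\le C$. The functions $p,e_{ts}$ take values in $[\epsilon,1-\epsilon]$, and so do their fits with probability tending to one.
\item[(b)] In each fold, $a_n+b_n+\sqrt n\,a_nb_n\to0$ in probability, where
\[
a_n=\max_{t,s}\|\hat\mu_{ts}-\mu_{ts}\|,\qquad b_n=\|\hat p-p\|+\max_{t,s}\|\hat e_{ts}-e_{ts}\|.
\]
\end{enumerate}
We say that A6 holds \emph{uniformly} on a class of laws if the constants are common to the class and the limits hold along every sequence of laws in it.

\paragraph{Discussion of Assumptions.} \citet{parikh} state A3 and A4 as above in their appendix, and as the corresponding equalities of conditional means in their main text. Our results hold under both readings: the counterexample satisfies the independence versions, and the limit theorems use only the mean versions. Our A6 is implied by their regularity conditions (Assumption S1 of their appendix), under which they prove both limit theorems.

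\section{Impossibility of Double Resilience}\label{sec:imp}

An estimator $g(t,x)$ may be any function of $t$, $x$ and the observed sample, possibly randomized.

\begin{definition}[Double Resilience; \citealp{parikh}]\label{def}
The estimator $g$ is doubly resilient if, under every law that satisfies A1, A2, A5 and at least one of A3 and A4, we have for all $t$ and $s$
\[
\E[g(t,X)\mid X]=\E[Y(t)\mid X],\qquad
\E[g(t,X)\mid X,S=s]=\E[Y(t)\mid X,S=s].
\]
\end{definition}

\begin{theorem}[No Free Lunch]\label{thm:main}
No estimator is doubly resilient. Moreover, there are two laws satisfying A1, A2 and A5, with a binary outcome and the same distribution of $\Omega$, such that
\begin{enumerate}
\item under the first, A4 holds, A3 fails, and $\tau(x)\equiv-1/8$;
\item under the second, A3 holds, A4 fails, and $\tau(x)\equiv0$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:main}. The idea is as follows. Suppose that treated units succeed at rate $1/2$ in the trial and at rate $1/4$ in the observational study, where half of the units are treated. Nobody sees the rate at which the other half would have succeeded under treatment. If it is $1/4$, the observational study is unconfounded. If it is $3/4$, the trial generalizes.

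\citet{parikh} also describe double resilience as unbiased and consistent estimation of $\tau(x)$. The two laws rule out each of these properties separately, even when the propensities $p$ and $e_{ts}$ are known. For consistency there is a quantitative statement.

\begin{corollary}\label{cor}
For every $n$, every estimator of $\tau(x)$ or of $\tau$ errs by at least $1/16$ with probability at least $1/2$ under one of the two laws. The two error probabilities of any rule for deciding which of A3 and A4 fails sum to one.
\end{corollary}

\section{Falsification Test}\label{sec:test}

Although the data need not reveal which assumption fails, they can reveal that one does. Both this test and the estimator of the next section are built from the score
\[
\psi_{ts}(m,\pi)=m(X)+\frac{\mathbf 1\{T=t,S=s\}}{\pi(X)}\,\bigl(Y-m(X)\bigr).
\]
Put $\pi_{t1}=p\,e_{t1}$ and $\pi_{t0}=(1-p)\,e_{t0}$, and form $\hat\pi_{ts}$ from $\hat p,\hat e_{ts}$ in the same way. Let
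\[
\theta(t)=\E[\mu_{t0}(X)-\mu_{t1}(X)],\qquad
\phi(t)=\psi_{t0}(\mu_{t0},\pi_{t0})-\psi_{t1}(\mu_{t1},\pi_{t1}).
\]
Evaluate $\phi(t)$ at each unit, using the fits for that unit's fold in place of the true functions. Let $\hat\theta(t)$ and $\hat\sigma^2(t)$ be the empirical mean and variance of these $n$ numbers. Write $z_\alpha$ for the standard normal quantile of order $1-\alpha/2$.

\begin{theorem}\label{thm:test}
Under A1--A4 and A6, $\theta(t)=0$ and
\[
\sqrt n\,\hat\theta(t)\overset d\to\mathcal N(0,\sigma^2(t)),\qquad
\hat\sigma^2(t)\overset p\to\sigma^2(t):=\E[\phi(t)^2].
\]
The coverage of $\hat\theta(t)\pm z_\alpha\hat\sigma(t)/\sqrt n$ tends to $1-\alpha$ uniformly over any class of such laws on which A6 holds uniformly and $\sigma^2(t)$ is bounded away from zero.
\end{theorem}

\section{Treatment Effect Estimation}\label{sec:est}

An analyst who trusts A3 can estimate the effect. The estimator of \citet{parikh} inserts the observational regression into the trial's score. Let $\hat\nu(t)$ and $\hat\gamma^2(t)$ be the empirical mean and variance of the cross-fitted values of $\hat\Lambda(t)=\psi_{t1}(\hat\mu_{t0},\hat\pi_{t1})$.

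\begin{theorem}\label{thm:est}
Assume A1--A3 and A6(a).
\begin{enumerate}
\item If $\|\hat p-p\|+\|\hat e_{t1}-e_{t1}\|\overset p\to0$ and $\|\hat\mu_{t0}\|=O_p(1)$ in each fold, then $\hat\nu(t)\overset p\to\nu(t)$.
\item If A4 and A6(b) hold, then $\sqrt n(\hat\nu(t)-\nu(t))\overset d\to\mathcal N(0,\gamma^2(t))$ and $\hat\gamma^2(t)\overset p\to\gamma^2(t)$, where
\[
\gamma^2(t)=\E\left[\frac{\Var(Y\mid X,T=t,S=1)}{p(X)\,e_{t1}(X)}\right]+\E\bigl[(\nu(X,t)-\nu(t))^2\bigr].
\]
The interval $\hat\nu(t)\pm z_\alpha\hat\gamma(t)/\sqrt n$ is uniformly valid in the sense of Theorem~\ref{thm:test}. The same conclusions hold for $\tau$, using the score $\hat\Lambda(1)-\hat\Lambda(0)$ and the limiting variance $\Var\{\psi_{11}(\mu_{11},\pi_{11})-\psi_{01}(\mu_{01},\pi_{01})\}$.
\end{enumerate}
\end{theorem}

The bound on $\hat\mu_{t0}$ in part 1 also follows from Assumption S1 of \citet{parikh}. Their formula for $\gamma^2(t)$ is the case of constant conditional variance.

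The lower bound on the limiting variance, which we use only for coverage, is their Condition 2.4. They deduce it from a lower bound on the residual variance pooled over both arms. We state it as a hypothesis because the pooled bound is not enough. For example, let $Y$ be Bernoulli$(n^{-2})$ in arm $t$ and a fair coin in the other arm, and use known propensities and training-sample cell means as fits. With probability tending to one, the interval for $\nu(t)=n^{-2}$ is then $\{0\}$.

\section{Conclusion}\label{sec:conc}

External validity and conditional ignorability each prescribe a value for the same unobserved quantity: the mean outcome that observational units would have had under the treatment they did not take. When both values are feasible and they differ, the data cannot choose between them, and four probabilities suffice to exhibit such a case. The limit theorems are independent of this argument and need only a second-moment calculation. We have not treated the efficiency bounds of \citet{parikh}.

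\appendix
\section{Theoretical Results}\label{app}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{proof}
Let $S,T$ be independent fair coins, and let $U$ be binary with $\Pr(U=1\mid S,T)$ given by
\[
\begin{array}{c|cc}
 & T=1 & T=0\\ \hline
S=1 & 1/2 & 1/2\\
S=0 & 1/4 & r
\end{array}
\]
Take covariates $X$ and a fair coin $V$, each independent of everything else. Set $Y(1)=U$ and $Y(0)=V$.

Given $(X,S,T)$, the outcome $Y$ is Bernoulli$(1/4)$ if $(S,T)=(0,1)$ and Bernoulli$(1/2)$ otherwise. So \emph{the law of the data does not depend on $r$}, and A1 holds.\footnote{With respect to counting measure times the law of $X$, the density takes the values $1/16$, $1/8$ and $3/16$. The law of $X$ is arbitrary; for instance, it may be Lebesgue measure on $[0,1]^d$.} A2 holds because the top row is constant. A5 holds because, given $(X,T,U)$, the outcome is a function of $V$ alone.
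\begin{itemize}
\item If $r=1/4$, the bottom row is constant and the row averages differ. So A4 holds and A3 fails. Here $\E[Y(1)\mid X]=3/8$ and $\tau(x)=-1/8$.
\item If $r=3/4$, the row averages agree and the bottom row is not constant. So $U\indep S$, A3 holds and A4 fails. Here $\E[Y(1)\mid X]=1/2$ and $\tau(x)=0$.
\end{itemize}
For any estimator $g$, the value of $\E[g(1,X)\mid X]$ is determined by the law of the data. It cannot equal both $3/8$ and $1/2$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor} and Remarks}

\begin{proof}
An estimator has the same distribution under the two laws. The open intervals of radius $1/16$ around $-1/8$ and $0$ are disjoint, so one of them has probability at most $1/2$. Likewise, a rule declares that A3 fails with the same probability $u$ under both laws, so its error probabilities are $1-u$ and $u$.
\end{proof}

\paragraph{The second identity.} In the two laws, $\E[Y(1)\mid X,S=0]$ equals $1/4$ and $1/2$. Hence the second identity of Definition~\ref{def} is also unattainable on its own. Exchanging the treatment labels gives the same conclusions for $t=0$.

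\paragraph{Other outcome spaces.} If $\mathcal Y$ is prescribed, take variables $W_0,W_1$ with different finite means and with densities strictly between $0$ and $1$ on $\mathcal Y$, independent of everything else. For $\mathcal Y=\R$, take $\mathcal N(0,1)$ and $\mathcal N(1,1)$. Set $Y(1)=W_U$ and $Y(0)=W_V$. The proof applies with $(V,W_0,W_1)$ in place of $V$, and the effects are multiplied by $\E W_1-\E W_0$.

\paragraph{Why an example is needed.} The argument of \citet{parikh} infers non-identification from the fact that A3 and A4 lead to different formulas. At a given observed law, this inference can fail. Suppose that treated units succeed at rate $1/4$ in the trial and $3/4$ in the observational study, where half are treated. The formulas differ, but A3 would force $r=-1/4$. The data thus refute A3, and the effect is identified through A4. The table above provides a law at which both assumptions are feasible.

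\subsection{Proofs of Theorems~\ref{thm:test} and~\ref{thm:est}}

For $v\in\R^n$, let $\bar v$ and $\sd(v)$ be the empirical mean and standard deviation, with divisor $n$. Define a norm by
\[
\|v\|_*^2=\frac1n\Bigl(\sum_i v_i\Bigr)^2+\frac1n\sum_i v_i^2 .
\]
Since $\sd$ is a seminorm bounded by $\|\cdot\|_*$, this norm controls both statistics:
\begin{equation}\label{eq:norm}
\sqrt n\,|\bar v-\bar w|\le\|v-w\|_*,\qquad |\sd(v)-\sd(w)|\le\|v-w\|_* .
\end{equation}

Fix $(t,s)$ and abbreviate $D=\mathbf 1\{T=t,S=s\}$, $m=\mu_{ts}$, $\pi=\pi_{ts}$ and $\psi=\psi_{ts}$. Then $\E[D\mid X]=\pi\ge\epsilon^2$ and $\E[D(Y-m)\mid X,D]=0$. Jensen's inequality gives $\epsilon^2\E|m|^q\le\E[D|m|^q]\le\E|Y|^q$. Hence $\E|\psi(m,\pi)|^q$ is bounded in terms of the constants in A6(a), and
\begin{equation}\label{eq:mom}
\E\psi(m,\pi)=\E m,\qquad
\Var\psi(m,\pi)=\Var m+\E\left[\frac{\Var(Y\mid X,D=1)}{\pi}\right].
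\end{equation}

\begin{lemma}\label{lem}
Assume A1 and A6(a). Fix a fold $I$ and condition on the data outside it. Let $\hat m,\hat\pi$ be fitted on those data, with $\epsilon^2\le\hat\pi\le1$, and put $a=\|\hat m-m\|<\infty$ and $b=\|\hat\pi-\pi\|$. Let $v_i$ be the value of $\delta=\psi(\hat m,\hat\pi)-\psi(m,\pi)$ at unit $i$ for $i\in I$, and let $v_i=0$ otherwise. Then
\[
\E\|v\|_*^2\le M\,(na^2b^2+a^2+b^2),
\]
where $M$ depends only on $C$ and $\epsilon$.
\end{lemma}

\begin{proof}
Subtracting the two scores gives
\[
\delta=\Bigl(1-\frac D{\hat\pi}\Bigr)(\hat m-m)+\Bigl(\frac1{\hat\pi}-\frac1\pi\Bigr)D(Y-m).
\]
The first term is a function of $(X,D)$, and the second has mean zero given $(X,D)$. By the Cauchy--Schwarz inequality and A6(a),
\[
|\E\delta|=\left|\E\,\frac{(\hat\pi-\pi)(\hat m-m)}{\hat\pi}\right|\le\frac{ab}{\epsilon^2},
\qquad
\E\delta^2\le\frac{a^2}{\epsilon^4}+\frac{Cb^2}{\epsilon^8}.
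\]
The $v_i$ with $i\in I$ are at most $n$ independent copies of $\delta$, so $\E\|v\|_*^2\le n(\E\delta)^2+2\,\E\delta^2$.
\end{proof}

We remove the conditioning in the usual way. Suppose that $R\ge0$ has conditional mean at most $B\ge0$ on an event $G$, where $B$ and $G$ are determined by the training data. Markov's inequality gives, for $\eta>0$,
\begin{equation}\label{eq:markov}
\Pr(R>\eta)\le\Pr(G^c)+\E\min(1,B/\eta).
\end{equation}
Thus $R\overset p\to0$ whenever $\Pr(G)\to1$ and $B\overset p\to0$.

\begin{proof}[Proof of Theorems~\ref{thm:test} and~\ref{thm:est}]
\emph{Identification.} A2 and A3 give $\mu_{t1}(X)=\E[Y(t)\mid X,S=1]=\nu(X,t)$. In the same way, A4 and A3 give $\mu_{t0}(X)=\nu(X,t)$. Note also that $\|\hat\pi_{ts}-\pi_{ts}\|\le\|\hat p-p\|+\|\hat e_{ts}-e_{ts}\|$ whenever the fitted propensities lie in $[0,1]$.

\emph{Consistency.} Under the hypotheses of Theorem~\ref{thm:est}(1), apply Lemma~\ref{lem} with $s=1$ and $\hat m=\hat\mu_{t0}$. Here $a=O_p(1)$ and $b=o_p(1)$, so \eqref{eq:markov} gives $\bar v^2\le\|v\|_*^2/n\overset p\to0$ in each fold. Hence $\hat\nu(t)$ differs by $o_p(1)$ from the sample mean of $\psi_{t1}(\mu_{t1},\pi_{t1})$. That mean tends to $\nu(t)$ by \eqref{eq:mom} and the law of large numbers.

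\emph{Normality and variance.} Now assume A1--A4 and A6. Since $\mu_{t0}=\mu_{t1}$, we have $\theta(t)=0$ and $\|\hat\mu_{t0}-\mu_{t1}\|\le a_n$. Each fitted score in the two theorems is therefore a single term $\psi_{ts}(\hat m,\hat\pi)$, or a difference of two such terms, with $a\le a_n$ and $b\le b_n$. Let $Z$ be the corresponding true score. Let $\hat w,w\in\R^n$ list the fitted and true scores of the $n$ units. By Lemma~\ref{lem}, \eqref{eq:markov} and the triangle inequality over folds and terms, $\|\hat w-w\|_*\overset p\to0$. By \eqref{eq:norm},
\[
\sqrt n\,(\bar{\hat w}-\E Z)=\sqrt n\,(\bar w-\E Z)+o_p(1),\qquad \sd(\hat w)=\sd(w)+o_p(1).
\]
The entries of $w$ are independent copies of $Z$. The central limit theorem and the law of large numbers give the stated limits, and \eqref{eq:mom} gives the means and the formula for $\gamma^2(t)$.

\emph{Uniformity.} If A6 holds uniformly on a class, the last display holds along every sequence of laws in the class. Along such a sequence, $\E|Z|^q$ is bounded with $q>2$, and $\Var Z$ is bounded away from zero by hypothesis. Lyapunov's theorem gives $\sqrt n(\bar w-\E Z)/\sqrt{\Var Z}\overset d\to\mathcal N(0,1)$. The weak law for uniformly integrable arrays gives $\sd(w)^2/\Var Z\overset p\to1$. By Slutsky's lemma, the coverage tends to $1-\alpha$ along every sequence, and hence uniformly.
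\end{proof}

\end{document}
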